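\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{question}{Question}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}

\begin{document}

\title[Covariance representations and independent signs]
{Covariance representations on the sphere\\ and a Maxwell theorem for signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

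\begin{abstract}
Let $n\geq 3$. We show that a probability measure on $S^{n-1}$ admits a
covariance representation in terms of inner products of spherical gradients,
with a finite signed mixing measure, if and only if it is a point mass or the
law of $Z/|Z|$, where $Z$ is Gaussian with arbitrary mean and identity
covariance matrix. The mixing measure is unique. Apart from point masses, its
marginals are multiples of the given measure only for the uniform
distribution. The classification rests on a Maxwell-type theorem which needs
no symmetry or regularity assumptions: the signs of the coordinates of an
almost surely non-zero random vector in $\R^n$, $n \geq 3$, are independent
in every orthonormal basis if and only if its direction has one of these laws.
\end{abstract}

\maketitle

\section{{\bf Covariance representations on the sphere}}

Let $G,G'$ be independent standard Gaussian vectors in $\R^n$. Given
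$a\in\R^n$, put $Z=a+G$ and $Z_p=a+pG+\sqrt{1-p^2}\,G'$ for $0\le p\le 1$.
The Gaussian covariance identity states that
\begin{equation}\label{gauss}
\cov(U(Z),V(Z))=\int_0^1\E\,\ip{\nabla U(Z)}{\nabla V(Z_p)}\,dp
\end{equation}
for all smooth $U,V$ with bounded gradients (cf.\ \cite{H-P,B-G-H}). The
right-hand side is the integral of $\ip{\nabla U(x)}{\nabla V(y)}$ against a
measure on $\R^n\times\R^n$. On the line, H\"offding's formula supplies such
a measure for every distribution. For $n\ge2$, Bobkov, G\"otze and Houdr\'e
\cite{B-G-H} proved that a finite measure with this property exists for
Gaussian laws only.

Bobkov and Duggal \cite{B-D1,B-D2} studied the analogous identity on the unit
sphere $S^{n-1}$,
\begin{equation}\label{rep}
\cov_\mu(u,v)=\int_{S^{n-1}}\int_{S^{n-1}}
\ip{\nabla u(x)}{\nabla v(y)}\,d\lambda(x,y).
\end{equation}
Here and below, the gradient of a function on the sphere is its spherical
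gradient, viewed as a vector in $\R^n$.

\begin{definition}
A finite signed Borel measure $\lambda$ on $S^{n-1}\times S^{n-1}$ is a
\emph{mixing measure} for a probability measure $\mu$ on $S^{n-1}$, if
\eqref{rep} holds for all $C^\infty$-smooth $u$ and $v$. No symmetry of
$\lambda$ is required.
\end{definition}

In \cite{B-D2}, a mixing measure is constructed for the uniform distribution
$\sigma$ and is applied to Sobolev-type and concentration inequalities. The
note \cite{B-D1} treats the one-dimensional periodic version of \eqref{rep},
with integrand $u'(x)v'(y)$. In that setting every $\mu$ has infinitely many
mixing measures, and exactly one symmetric mixing measure has a prescribed
marginal $c\mu$. We consider the question raised in Section 5 of
\cite{B-D1} on spheres of higher dimension.

\begin{question}
Which measures $\mu$ on $S^{n-1}$ have a mixing measure? What are all their
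mixing measures, and when can the marginals be made proportional to $\mu$?
\end{question}

Denote by $\mu_a$ the law of $Z/|Z|$. In directional statistics it is called
the isotropic projected normal, or angular Gaussian, distribution \cite{M-J}.
Note that $\mu_0=\sigma$. The next two theorems answer the Question.

\begin{theorem}\label{thm:class}
Let $n\ge3$. A probability measure $\mu$ on $S^{n-1}$ has a mixing measure,
if and only if $\mu$ is a point mass or $\mu=\mu_a$ for some $a\in\R^n$.
\end{theorem}

\begin{theorem}\label{thm:unique}
Let $n\ge3$. A probability measure on $S^{n-1}$ has at most one mixing
measure. It is zero for a point mass, while for $\mu_a$ it is the positive
symmetric measure
\begin{equation}\label{lambda}
\lambda_a(A\times B)=\int_0^1
\E\,\frac{1_A(Z/|Z|)\,1_B(Z_p/|Z_p|)}{|Z|\,|Z_p|}\,dp .
\end{equation}
The marginals of $\lambda_a$ are multiples of $\mu_a$, if and only if $a=0$.
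\end{theorem}

Thus the non-uniqueness pointed out in \cite[Section 5]{B-D1} is confined to
the circle. For $n\ge3$, the representation of \cite{B-D2} cannot be improved
by another choice of $\lambda$, even a signed or non-invariant one. Moreover,
$\sigma$ is the only non-degenerate measure which has a mixing measure with
marginals proportional to itself. This is the spherical counterpart of the
characterization of Gaussian laws by the marginals of H\"offding measures
\cite[Proposition 4.2]{B-D1}.

\section{{\bf Independence of signs}}

In Euclidean space, a covariance representation makes orthogonal linear forms
independent. Normality then follows from the classical theorem, going back to
Herschel, Maxwell and Kac \cite{K}, that a random vector whose coordinates
are independent in every orthonormal basis is Gaussian (see also \cite{Br}).
On the sphere, we will extract from \eqref{rep} the independence of the
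\emph{signs} of orthogonal linear forms. The main work is to show that this
one bit per coordinate is enough.

\begin{theorem}\label{thm:signs}
Let $X$ be a random vector in $\R^n$, $n\ge3$, with $\P\{X=0\}=0$, and put
$\xi_t=\sgn\ip tX$. The following properties are equivalent.

$(a)$ For every orthonormal basis $t_1,\dots,t_n$, the signs
$\xi_{t_1},\dots,\xi_{t_n}$ are independent.

$(b)$ For almost every orthonormal triple $(t,s,w)$, the signs
$\xi_t,\xi_s,\xi_w$ are independent.

$(c)$ The direction $X/|X|$ is a.s.\ constant, or has the law $\mu_a$ for
some $a\in\R^n$.
\end{theorem}

``Almost every'' refers to the rotation invariant measure. Since the signs
carry no information on $|X|$, nothing more than $(c)$ can be concluded.

The closest results known to us keep the independence of real-valued random
variables as a hypothesis. Berk \cite{Be} characterizes normality by two
linear forms which are independent in every coordinate system. Zinger and
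Linnik \cite{Z-L} and Letac \cite{L} assume independent components and derive
normality from the uniform distribution of a normalized vector. The usual
functional equation for the characteristic function is not available under
$(b)$. In fact, the pairwise independence which suffices in the classical
theorem does not suffice here.

\begin{example}
Let $n\ge2$. The map $g\mapsto\int\sgn\ip tx\,g(x)\,d\sigma(x)$ is a
bijection of the space of smooth odd functions on $S^{n-1}$, since its
eigenvalues on harmonics of odd degree $j$ are non-zero and of order
$j^{-n/2}$ (cf.\ \cite{R}). Choose $g\ne0$ whose image is supported in
$\{|t_1|>1/\sqrt2\}$, and let $X$ have density $1+\ep g$ with a small
$\ep>0$. For orthogonal unit vectors $t,s$ we have $\E\,\xi_t\xi_s=0$,
because $g$ is odd. Also $\E\,\xi_t\ \E\,\xi_s=0$, by the support condition.
So orthogonal signs are pairwise independent. But $(c)$ fails, since
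$\E\,\xi_t$ vanishes on an open set and not identically. In particular,
$(a)$ does not imply $(c)$ when $n=2$.
\end{example}

Sections 3 and 4 reduce Theorem \ref{thm:class} to Theorem \ref{thm:signs}.
In Sections 5--7 we study $(b)$ in dimension three. Unless it is degenerate,
the direction of $X$ is shown to have a density, which is bounded, then
smooth, and finally axially symmetric. Both theorems are completed in
Section 8. Uniqueness is proved in Section 9, independently of Sections 4--8.

\section{{\bf Mixing measures for projected normal laws}}

We apply \eqref{gauss} to homogeneous functions, as was done for $a=0$ in
\cite{B-D2}.

\begin{proposition}\label{prop:exist}
For $n\ge3$, formula \eqref{lambda} defines a symmetric mixing measure for
$\mu_a$. Its marginals are multiples of $\mu_a$, if and only if $a=0$.
\end{proposition}

\begin{proof}
The pair $(Z,Z_p)$ is exchangeable, and
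$\E\,|Z|^{-1}|Z_p|^{-1}\le\E\,|Z|^{-2}<\infty$. Hence $\lambda_a$ is
symmetric and finite. For $U(z)=u(z/|z|)$ we have
$\nabla U(z)=|z|^{-1}\nabla u(z/|z|)$. Fix a smooth function $\chi$ equal to
$0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The gradients of
$\chi(|z|/\delta)U(z)$ are bounded by $C/|z|$ uniformly in $\delta$. By
dominated convergence, \eqref{gauss} therefore holds for $U$ and
$V(z)=v(z/|z|)$, and this is \eqref{rep}.

For $a=0$ the marginals are rotation invariant, hence proportional to
$\sigma$. Let $a=|a|e\neq0$, and put
$$
h(z)=\int_0^1\E\,\big|pz+(1-p)a+\sqrt{1-p^2}\,G'\big|^{-1}\,dp .
$$
The expectation is a non-increasing function of $|pz+(1-p)a|$, since a
non-central $\chi^2$ law increases stochastically with its parameter. It
follows that $h$ is bounded and continuous, that $h(\rho e)$ is
non-increasing in $\rho>0$, and that $h(-\rho e)\ge h(\rho e)$. With respect
to $\mu_a$, the marginal of $\lambda_a$ has the continuous density
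$$
\tau(x)=\int_0^\infty\frac{h(\rho x)}{\rho}\,d\nu_x(\rho),
$$
where $\nu_x$ is the probability measure proportional to
$\rho^{n-1}\exp(-\rho^2/2+\rho\ip ax)\,d\rho$. The function $h(\rho e)/\rho$
is strictly decreasing, and $d\nu_e/d\nu_{-e}$ is strictly increasing. Hence
$$
\tau(-e)\ge\int_0^\infty\frac{h(\rho e)}\rho\,d\nu_{-e}(\rho)>\tau(e).
$$
As $\mu_a$ has full support, $\tau$ is not $\mu_a$-a.e.\ constant.
\end{proof}

\section{{\bf From mixing measures to independence}}

For a unit vector $t$, let $\Pi_t$ be the orthogonal projection onto
$t^\perp$. We call $\omega_t(x)=\Pi_tx/|\Pi_tx|$ the longitude of $x$ with
respect to the pole $t$.

\begin{proposition}\label{prop:indep}
Let $n\ge3$, and let the law $\mu$ of $X\in S^{n-1}$ have a mixing measure.
Then $\xi_t$ and $\omega_t(X)$ are independent for almost every $t$. In
particular, $X$ has property $(b)$.
\end{proposition}

\begin{proof}
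Since $n\ge3$, the integral $\int|\Pi_ty|^{-1}d\sigma(t)$ is finite, and it
does not depend on $y\in S^{n-1}$. By Fubini's theorem, almost every $t$
satisfies
$$
\iint|\Pi_ty|^{-1}\,d|\lambda|(x,y)<\infty,\qquad
\mu\big(t^\perp\cup\{t,-t\}\big)=0 .
$$
Fix such a $t$, and let $v=\vp\circ\omega_t$ with a smooth $\vp$. Away from
$\pm t$ we have $\ip{\nabla v(y)}t=0$ and $|\nabla v(y)|\le C/|\Pi_ty|$. The
gradients of the smooth functions $\chi(|\Pi_ty|/\delta)\,v(y)$ obey a bound
of the same form, uniformly in $\delta$. So \eqref{rep} holds for this $v$
and all smooth $u$.

Take $u_\ep(x)=\eta(\ip tx/\ep)$, where $\eta$ is smooth and coincides with
$\sgn$ outside $[-1,1]$. The spherical gradient of $\ip tx$ is
$t-\ip tx\,x$, so
$$
\ip{\nabla u_\ep(x)}{\nabla v(y)}
=-\frac{\ip tx}{\ep}\,\eta'\Big(\frac{\ip tx}{\ep}\Big)\,\ip x{\nabla v(y)}.
$$
This is bounded by $C/|\Pi_ty|$ and tends to zero pointwise as $\ep\to0$.
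Hence $\cov(\xi_t,\vp(\omega_t(X)))=0$, which is the first claim. For an
orthonormal triple $(t,s,w)$, the pair $(\xi_s,\xi_w)$ is a function of
$\omega_t(X)$, and $\xi_w$ is a function of $\omega_s(X)$. This gives $(b)$.
\end{proof}

\section{{\bf Boundedness of the density}}

Throughout Sections 5--7, $X$ takes values in $S^2$, has law $\mu$, and
satisfies $(b)$.

\begin{lemma}\label{lem:bounded}
Either $\mu$ is a point mass, or it has a bounded density.
\end{lemma}

\begin{proof}
Fix $w\in S^2$ and choose coordinates with $w=(0,0,1)$. Put
$t(\alpha,b)=(\cos\alpha,\sin\alpha,b)$. For $|b|,|c|<1$, the vectors
$$
t(\alpha,b),\qquad t(\alpha+\tfrac\pi2+\delta,c),\qquad
\text{where }\ \delta=\arcsin(bc),
$$
are orthogonal. After normalization, $(\alpha,b,c)$ are local coordinates on
the manifold of orthonormal pairs. So the two corresponding signs are
uncorrelated for almost all $(\alpha,b,c)$.

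For fixed $x$ and $c$, the function $\alpha\mapsto\sgn\ip{t(\alpha,c)}x$ has
variation at most $4$ over a period. A shift by $\delta$ thus changes it by
at most $4|\delta|\le2\pi|bc|$ in $L^1(0,2\pi)$. Since
$|\cov(\xi,\eta)|\le2\,\E|\eta|$ when $|\xi|\le1$, we get
\begin{equation}\label{avg}
\frac1{2\pi}\int_0^{2\pi}
\big|\cov\big(\xi_{t(\alpha,b)},\xi_{t(\alpha+\pi/2,c)}\big)\big|\,d\alpha
\le2|bc|
\end{equation}
for almost all $b,c$. The map $b\mapsto\xi_{t(\cdot,b)}$ is continuous in
$L^1(d\alpha\otimes\P)$ at every $b\ne0$. Hence \eqref{avg} holds whenever
$0<|b|,|c|<1$.

For $0<\ep<1$, let
$\eta_\alpha=\frac12(\xi_{t(\alpha,\ep)}-\xi_{t(\alpha,-\ep)})$. For almost
every $\alpha$,
$$
\eta_\alpha=\sgn(X_3)\,1_{\{|X_1\cos\alpha+X_2\sin\alpha|<\ep|X_3|\}}
\quad\text{a.s.}
$$
Put $R=|\Pi_wX|/|X_3|\in[0,\infty]$, $F(\ep)=\P\{R<\ep\}$ and
$p_\alpha=\E|\eta_\alpha|$. Since
$\eta_\alpha\eta_{\alpha+\pi/2}\ge1_{\{R<\ep\}}$,
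$$
\sqrt{F(\ep)}\le\frac{p_\alpha+p_{\alpha+\pi/2}}2
+|\cov(\eta_\alpha,\eta_{\alpha+\pi/2})|^{1/2}.
$$
Now average over $\alpha$. By \eqref{avg}, the last term contributes at most
$\sqrt2\,\ep$. The average of $p_\alpha$ is
$\frac2\pi\,\E\arcsin\min(1,\ep/R)$. Therefore
\begin{equation}\label{riccati}
\sqrt{F(\ep)}\le\sqrt2\,\ep+\E\min(1,\ep/R)=\ep\,Y(\ep),\qquad
Y(\ep)=\sqrt2+\int_\ep^\infty\frac{F(\rho)}{\rho^2}\,d\rho .
\end{equation}

Letting $\ep\to0$, we see that $m=\mu\{w,-w\}$ satisfies $\sqrt m\le m$. So
$m=0$ or $m=1$. If $m=1$, then $\xi_t=\pm\sgn(X_3)$ for almost all $t$, and
$(b)$ forces $X$ to be constant.

Otherwise $m=0$ for every $w$. The quantity $\ep Y(\ep)$ is continuous in $w$
and decreases to zero as $\ep\downarrow0$. By Dini's theorem, there is
$\ep_0\in(0,1)$ with $\ep_0Y(\ep_0)\le\frac12$ for all $w$. Inequality
\eqref{riccati} says that $-Y'\le Y^2$, that is, $(1/Y)'\le1$ a.e. Hence
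$1/Y(\ep)\ge2\ep_0-\ep_0=\ep_0$ for $\ep\le\ep_0$, and then
$F(\ep)\le\ep^2/\ep_0^2$. Thus the measure of every small cap is at most a
fixed multiple of its area.
\end{proof}

\section{{\bf Smoothness of the density}}

From now until the end of Section 7, $\mu$ has a bounded density $f$ with
respect to $\sigma$. By continuity, $(b)$ then holds for every orthonormal
triple. Put
$$
q(t)=\E\,\xi_t,\qquad r(w)=\frac{f(w)+f(-w)}\pi .
$$
The function $q$ is odd and Lipschitz on $S^2$. For $s,w\perp t$, we write
$q_w(t)=\ip{\nabla q(t)}w$ and $q_{sw}(t)=\nabla^2q(t)(s,w)$, where
$\nabla^2$ is the spherical Hessian, and similarly for $r$. Let
$C_t=S^2\cap t^\perp$, with arc length $d\ell$.

First we express the even part of $f$ in terms of $q$.

\begin{lemma}\label{lem:even}
Let $M(t,s)=\frac1{2\pi}\int_{C_t}|\ip sx|\,f(x)\,d\ell(x)$. For almost every
orthonormal triple,
\begin{equation}\label{rM}
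r(w)=M(t,s)+q_w(t)\,q_w(s)-q_s(t)\,q(s).
\end{equation}
Consequently, if ${\rm Av}_w$ is the average over orthonormal bases $(t,s)$
of $w^\perp$, then a.e.
\begin{equation}\label{rav}
r(w)=\frac2\pi+{\rm Av}_w\big[q_w(t)\,q_w(s)-q_s(t)\,q(s)\big].
\end{equation}
\end{lemma}

\begin{proof}
In the identity $\E\,\xi_t\xi_s=q(t)q(s)$, keep $s$ fixed and rotate $t$
towards $w$. In spherical coordinates with pole $s$, only the endpoints of
the intervals of integration over the longitude move. Lebesgue's
differentiation theorem gives, for almost every triple,
$$
\frac1{2\pi}\int_{C_t}\ip wx\,\sgn\ip sx\,f(x)\,d\ell(x)=q_w(t)\,q(s).
$$
Now fix $t$, let $s=s(\theta)$ run over $C_t$ with unit speed, and let
$w=s'(\theta)$. For almost every $t$, the last identity reads
\begin{equation}\label{Mprime}
\partial_\theta M(t,s)=q_w(t)\,q(s).
\end{equation}
It holds for all $\theta$, as both sides are continuous in $\theta$. On the
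circle we have $|\cos|''+|\cos|=2\delta_{\pi/2}+2\delta_{-\pi/2}$, so that
$\partial_\theta^2M+M=r(w)$ a.e. Differentiating \eqref{Mprime} and using
$w'=-s$, we obtain \eqref{rM}. Finally, spherical coordinates with pole $w$
show that ${\rm Av}_w\,M=\frac2\pi\int f\,d\sigma=\frac2\pi$.
\end{proof}

For the odd part we use the independence of three signs. Expand
$f=\sum_{j\ge0}f_j$ in spherical harmonics. Let $P_j$ be the Legendre
polynomials, and put
$$
L_j=j(j+1),\qquad a_j=\int_0^1P_j(z)\,dz,\qquad
b_j=\int_0^1(1-z^2)P_j''(z)\,dz .
$$
Legendre's equation gives, for $j\ge1$,
$$
a_j=P_j'(0)/L_j,\qquad b_j=2-(L_j+2)\,a_j .
$$
Thus $a_j=0$ and $b_j=2$ for even $j\ge2$. For odd $j$, the numbers $a_j$ are
non-zero with $|a_j|\asymp j^{-3/2}$, so $|b_j|\to\infty$ along odd $j$. Also
$b_1=0$. By the Funk--Hecke formula,
\begin{equation}\label{qseries}
q=\sum_{j\ \rm odd}a_jf_j .
\end{equation}

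Consider the traceless symmetric operators on $t^\perp$
$$
K_t(x)=2\,\omega_t(x)\otimes\omega_t(x)-I,\qquad K(t)=\E\,K_t(X),
$$
and let $\nabla_0^2$ denote the traceless part of the Hessian.

\begin{lemma}\label{lem:odd}
In the sense of distributions,
\begin{equation}\label{K}
K=\sum_{j\ge2\ \rm even}\frac{2b_j\,\nabla_0^2f_j}{L_j(L_j-2)},\qquad
qK=\sum_{j\ge3\ \rm odd}\frac{2b_j\,\nabla_0^2f_j}{L_j(L_j-2)} .
\end{equation}
Moreover, if $g_+$ and $g_-$ are the even and odd parts of
$\sum_{j\ge1}2(1-a_j)L_j^{-1}f_j$, then
\begin{equation}\label{elliptic}
(I-K)\,\nabla q=\nabla g_--q\,\nabla g_+ .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$. Let $\Theta$ and $\theta$ be the angular coordinates of
$\omega_t(X)$ and $s$ on $C_t$, and let $w=s'(\theta)$. Then
$\xi_s\xi_w=\sgn\sin2(\Theta-\theta)$, while the entries of $K_t(X)$ are
$\pm\cos2\Theta$ and $\sin2\Theta$. Taking the second Fourier coefficient in
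$\theta$ of the identity $\E\,(\xi_t-q(t))\,\xi_s\xi_w=0$, we get
$$
\E\,\xi_tK_t(X)=q(t)K(t).
$$

The part of $f_j$ with frequency $2$ in the longitude about $t$ depends on
$z=\ip tx$ through the factor $(1-z^2)P_j''(z)$. It is absent for $j\le1$.
For $j\ge2$, comparison with the Taylor expansion at $t$ shows that it equals
$$
\frac{(1-z^2)P_j''(z)}{2P_j''(1)}\ \nabla_0^2f_j(t)(\omega,\omega),\qquad
\omega=\omega_t(x).
$$
Here $P_j''(1)=L_j(L_j-2)/8$. For a traceless symmetric $H$, the average of
$(2\,\omega\otimes\omega-I)\,H(\omega,\omega)$ over $\omega$ is $H/2$.
Integrating over $z\in(-1,1)$ against $\frac12\,dz$ and
$\frac12\sgn(z)\,dz$, we obtain \eqref{K}.

On $S^2$ one has ${\rm div}\,\nabla_0^2u=\frac12\nabla(\Delta u+2u)$, and
$\Delta f_j=-L_jf_j$. Hence
$$
{\rm div}\,K=-\nabla g_+,\qquad
{\rm div}\,(qK)=-\sum_{j\ \rm odd}\frac{b_j}{L_j}\,\nabla f_j
=\nabla q-\nabla g_- .
$$
The product rule applies, since $q$ is Lipschitz and $K$ belongs to the
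Sobolev space $H^2$ by \eqref{K}. This yields \eqref{elliptic}.
\end{proof}

\begin{lemma}\label{lem:smooth}
The density $f$ is $C^\infty$-smooth, and for every orthonormal triple
\begin{equation}\label{main}
r_s(w)=2\,q_s(t)\,q_w(s)-q_w(t)\,q_{ww}(s).
\end{equation}
\end{lemma}

\begin{proof}
We use two standard facts about the $L^2$-Sobolev spaces $H^k$ of real order
$k\ge0$ (cf.\ \cite[Chapter 13]{T}). On a compact manifold,
$H^k\cap L^\infty$ is an algebra. On $S^2$, if $l>1$, the space $H^l$
multiplies $H^k$ into itself for $0\le k\le l$, and contains the reciprocals
of its nowhere vanishing elements.

Suppose that $f\in H^k$, which is true for $k=0$. Then $g_\pm,K\in H^{k+2}$
and $q\in H^{k+3/2}$. The operator
$I-K(t)=2\,\E\,(I-\omega_t(X)\otimes\omega_t(X))$ is positive definite for
every $t$, because $\omega_t(X)$ has a density. So $(I-K)^{-1}\in H^{k+2}$,
and \eqref{elliptic} gives $\nabla q\in H^{k+1}$. Thus $q\in H^{k+2}$, and by
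\eqref{qseries} the odd part of $f$ lies in $H^{k+1/2}$.

As functions of the triple $(t,s,w)\in O(3)$, the four factors in
\eqref{rav} belong to $H^{k+1}\cap L^\infty$. So do their products, and
averaging preserves $H^{k+1}$. Hence $r\in H^{k+1}$. Altogether
$f\in H^{k+1/2}$, and $f$ is smooth by induction.

To get \eqref{main}, differentiate \eqref{rM} in $\theta$ and apply
\eqref{Mprime}.
\end{proof}

\section{{\bf Critical points and axial symmetry}}

We begin by excluding the mechanism behind the Example of Section 2.

\begin{lemma}\label{lem:degenerate}
If $q(t)q(s)=0$ for all orthonormal pairs, then $\mu=\sigma$.
\end{lemma}

\begin{proof}
In this case $\E\,\xi_s\xi_w=0$ for all orthonormal pairs. Taking the second
Fourier coefficient as before gives $K=0$. By \eqref{K} and the formula for
${\rm div}\,\nabla_0^2$, we get $b_jf_j=0$ for all $j\ge2$. Only finitely
many $b_j$ vanish, so $f$ and $q$ are polynomials. Then $q(t)$ and $q(s)$ are
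real-analytic functions with zero product on the connected manifold of
orthonormal pairs. Hence $q=0$, and $f=1$ by \eqref{qseries} and \eqref{rav}.
\end{proof}

\begin{lemma}\label{lem:critical}
Let $\mu\ne\sigma$. If $\nabla q(t)=0$, then $q=0$ on the circle $C_t$.
\end{lemma}

\begin{proof}
Let $N$ be the set of all $t$ such that $q$ does not vanish identically on
$C_t$. It is open and symmetric. It is also connected, being the union of the
great circles $C_s$ with $q(s)\ne0$, any two of which meet.

Differentiate \eqref{main} along the rotation about $w$ with $\dot s=t$,
$\dot t=-s$. This gives
$$
r_t(w)=-2\,q_{ss}(t)\,q_w(s)+q_{sw}(t)\,q_{ww}(s)+O(|\nabla q(t)|),
$$
uniformly over all triples. On the other hand, \eqref{main} with $t$ and $s$
interchanged gives $r_t(w)=-q_{ww}(t)\,q_w(s)+O(|\nabla q(t)|)$. Parametrize
$C_t$ as before, and write $h(\theta)=q(s(\theta))$. For a symmetric bilinear
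form $H$ on $t^\perp$, define the function of $\theta$
$$
D_tH=H(s,w)\,h''+\big(H(w,w)-2H(s,s)\big)\,h' .
$$
Since $h'=q_w(s)$ and $h''=q_{ww}(s)$, the two formulas for $r_t(w)$ imply
\begin{equation}\label{Dt}
\sup_\theta\big|D_t\nabla^2q(t)\big|\le C\,|\nabla q(t)| .
\end{equation}

We claim that $D_t$ is injective for $t\in N$. Put $c(\theta)=H(s,w)$ and
$\tau={\rm Tr}\,H$. The function $c$ is a linear combination of $\cos2\theta$
and $\sin2\theta$, and $c'=H(w,w)-H(s,s)$. So
$D_tH=ch''+\frac12(3c'-\tau)h'$. If this vanishes, multiplication by $2c^2h'$
gives
$$
(c^3h'^2)'=\tau\,c^2h'^2 .
$$
The periodic function $c^3h'^2$ is thus monotone, hence constant. The
constant is zero because $c$ has zeros. Since $q$ is odd and $t\in N$, we
have $h'\ne0$ on some interval. Therefore $c\equiv0$, then $\tau=0$, and so
$H=0$.

By the claim and \eqref{Dt}, on every compact subset of $N$ we have
$|\nabla^2q|\le C'|\nabla q|$. If $\nabla q$ vanished at one point of $N$,
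Gronwall's inequality would make $q$ constant on $N$, hence zero there by
oddness. But then $q(t)q(s)=0$ for all orthonormal pairs, contrary to Lemma
\ref{lem:degenerate}.
\end{proof}

\begin{lemma}\label{lem:zonal}
Let $\mu\ne\sigma$. Then $q(t)=\psi(\ip te)$ for some $e\in S^2$ and some odd
function $\psi$, which is smooth with $\psi'>0$ on $(-1,1)$.
\end{lemma}

\begin{proof}
Let $e$ be a maximum point of $q$, so that $q(e)>0$. By Lemma
\ref{lem:critical}, $q=0$ on the equator $C_e$. By the same lemma, no point
$s\in C_e$ is critical, since $e\in C_s$. If some $t\ne\pm e$ were critical,
$q$ would vanish on the distinct circles $C_t$ and $C_e$, whose common points
would then be critical. Thus $\pm e$ are the only critical points of $q$.

Next, $\nabla r(w)=0$ for all $w\in C_e$. Indeed, \eqref{main} with $t=e$
shows that the derivative along the equator is zero, and \eqref{main} with
$s=e$ shows that $r_e(w)=0$.

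Let $\gamma(\vp)$ run over $C_e$ with unit speed. For $0\le\vt<\pi/2$, put
$$
w=\gamma'(\vp),\qquad t=\cos\vt\ e+\sin\vt\ \gamma(\vp),\qquad
s=-\sin\vt\ e+\cos\vt\ \gamma(\vp),
$$
and let $A(\vt,\vp)=q(t)$, $B(\vt,\vp)=q(s)$. Subscripts on $A$ and $B$
denote partial derivatives. For $\vt>0$,
\begin{align*}
q_s(t)&=A_\vt, & q_w(t)&=\frac{A_\vp}{\sin\vt}, &
q_{ww}(t)&=\frac{A_{\vp\vp}}{\sin^2\vt}+A_\vt\cot\vt,\\
q_t(s)&=-B_\vt, & q_w(s)&=\frac{B_\vp}{\cos\vt}, &
q_{ww}(s)&=\frac{B_{\vp\vp}}{\cos^2\vt}-B_\vt\tan\vt .
\end{align*}
Since $\nabla r(w)=0$, equation \eqref{main} for the triples $(t,s,w)$ and
$(s,t,w)$ becomes
$$
A_\vp B_{\vp\vp}=m\,(2A_\vt B_\vp+B_\vt A_\vp),\qquad
B_\vp A_{\vp\vp}=-m\,(2B_\vt A_\vp+A_\vt B_\vp),
$$
where $m=\sin\vt\cos\vt$. These two equations combine into
$$
(A_\vp B_\vp^2)_\vp=3m\,A_\vt B_\vp^2,\qquad
(B_\vp A_\vp^2)_\vp=-3m\,B_\vt A_\vp^2 .
$$
Consequently,
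\begin{equation}\label{conserv}
\int_0^{2\pi}A_\vt B_\vp^2\,d\vp=0,\qquad
\int_0^{2\pi}B_\vt A_\vp^2\,d\vp=0\qquad(0<\vt<\pi/2).
\end{equation}

Let $J$ be the set of $\vt\in(0,\pi/2)$ with $A_\vp(\vt,\cdot)\equiv0$. It is
relatively closed. By the second identity in \eqref{conserv}, $J$ contains
every $\vt$ for which $B_\vt(\vt,\cdot)$ has no zeros. At $\vt=0$ we have
$B_\vp\equiv0$, so $B_\vt$ has no zeros, as there are no critical points on
the equator. Hence $J$ contains all small $\vt$.

If $\vt\in J$, then $A_\vt(\vt,\cdot)$ has no zeros, because only the poles
are critical. The first identity gives $B_\vp(\vt,\cdot)\equiv0$. Then
$B_\vt$ has no zeros at $\vt$, and hence at all nearby values. Thus $J$ is
open, and $J=(0,\pi/2)$. As $q$ is odd, it is a function of $\ip te$ on the
whole sphere. Finally, $\psi'\neq0$ on $(-1,1)$ and $\psi(1)>\psi(0)$, so
$\psi'>0$.
\end{proof}

\section{{\bf Proof of Theorems \ref{thm:signs} and \ref{thm:class}}}

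The implications $(c)\Rightarrow(a)\Rightarrow(b)$ are clear, since the
coordinates of $Z$ are independent in every orthonormal basis. Assume $(b)$.
We may suppose that $|X|=1$, and we denote the law of $X$ by $\mu$.

\vskip2mm
{\bf Step 1.} \emph{The form of $q$ for $n=3$.} Let $\mu$ be neither a point
mass nor $\sigma$. By Lemma \ref{lem:zonal}, $q(t)=\psi(\ip te)$. Let $x,y,z$
be the coordinates of $e$ in the basis $(t,s,w)$. If $z\ne0$, then
$q_{ww}(s)=z^2\psi''(y)-y\psi'(y)$, and \eqref{main} takes the form
$$
r_s(w)=z\,\psi'(x)\,\big(3y\,\psi'(y)-z^2\psi''(y)\big).
$$
The right-hand side vanishes when $y=0$. So for $0<|z|<1$, the vector
$\nabla r(w)$ is proportional to $\Pi_we$. This means that
$r_s(w)/y=r_t(w)/x$ whenever $xyz\neq0$, that is,
$$
\frac{\psi''(x)}{x\,\psi'(x)}=\frac{\psi''(y)}{y\,\psi'(y)}\qquad
(xy\ne0,\ \ x^2+y^2<1).
$$
This ratio is therefore a constant $-\kappa$. Thus, for some $C>0$ and
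$\kappa\in\R$,
$$
q=C\,Q_\kappa,\qquad Q_\kappa(t)=\int_0^{\ip te}\exp(-\kappa u^2/2)\,du .
$$

\vskip2mm
{\bf Step 2.} \emph{The constants.} Fix a triple with $xyz\ne0$. For a smooth
odd function $h$ with harmonic components $h_j$, define
$$
Th=\int_{S^2}\sgn\big(\ip tv\ip sv\ip wv\big)
\sum_{j\ \rm odd}a_j^{-1}h_j(v)\,d\sigma(v).
$$
This is a continuous linear functional in the $C^\infty$ topology. By
\eqref{qseries}, $Tq=\E\,\xi_t\xi_s\xi_w$. So any law with a smooth density
and independent signs satisfies $Tq=q(t)q(s)q(w)$.

For $k>0$, the law $\mu_{\sqrt k\,e}$ is of this kind, and its function $q$
is $\sqrt{2k/\pi}\,Q_k$. Hence
$$
TQ_k=\frac{2k}\pi\,Q_k(t)\,Q_k(s)\,Q_k(w).
$$
Both sides are entire functions of $k$, so this identity also holds at
$k=\kappa$. For our measure $\mu$, we have
$C\,TQ_\kappa=C^3Q_\kappa(t)Q_\kappa(s)Q_\kappa(w)\ne0$. Therefore
$C^2=2\kappa/\pi$. In particular $\kappa>0$, and $\mu$ has the same function
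$q$ as $\mu_{\sqrt\kappa\,e}$. By \eqref{qseries} and \eqref{rav}, the odd
and the even parts of the two densities coincide. This proves $(c)$ for
$n=3$.

\vskip2mm
{\bf Step 3.} \emph{Higher dimensions.} For a three-dimensional subspace $E$,
let $x_E$ denote the direction of the projection of $x$ onto $E$. By Fubini's
theorem, for almost every $E$ the vector $X_E$ is a.s.\ defined and satisfies
$(b)$ in $E$. So it is constant or projected normal in $E$.

Let $X'$ be an independent copy of $X$. Distinct unit vectors $x,x'$ have
$x_E\ne x'_E$ for almost every $E$. Hence $\P\{X_E=X'_E\}=\P\{X=X'\}$ for
almost every $E$. If this probability is $1$, then $X$ is constant.
Otherwise, for almost every $E$, the vector $X_E$ is projected normal with
some parameter $a(E)\in E$.

In the latter case, let $\Phi$ be the standard normal distribution function.
The measurable function
$$
l(t)=|t|\,\Phi^{-1}\big(\P\{\ip tX>0\}\big),\qquad t\in\R^n\setminus\{0\},
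$$
equals $\ip{a(E)}t$ on almost every $E$. So it is finite a.e., and
$l(t+s)=l(t)+l(s)$ for almost all pairs $(t,s)$. Such a function agrees a.e.\
with an additive one \cite{dB}, which is linear by measurability. Thus
$l(t)=\ip at$ a.e., and $a(E)$ is the projection of $a$ for almost every $E$.

It follows that $\mu$ and $\mu_a$ have the same image under $x\mapsto x_E$
for almost every $E$. Hence $\nu=\mu-\mu_a$ satisfies
$$
\int\sgn\ip tx\,d\nu(x)=\int\sgn\ip tx\,\sgn\ip sx\,d\nu(x)=0
$$
for $\sigma\otimes\sigma$-almost all $(t,s)$. Square these equalities and
integrate them, using
$\int\sgn\ip tx\sgn\ip ty\,d\sigma(t)=\frac2\pi\arcsin\ip xy$. We obtain
$$
0=\iint\big(\arcsin\ip xy+\arcsin^2\ip xy\big)\,d\nu(x)\,d\nu(y)
=\sum_{k\ge1}c_k\,\Big|\int x^{\otimes k}\,d\nu(x)\Big|^2,
$$
where $c_k$ are the Taylor coefficients of $\arcsin+\arcsin^2$. They are
summable and strictly positive. So all moments of $\nu$ vanish, and
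$\mu=\mu_a$. Theorem \ref{thm:signs} is proved.

\vskip2mm
The necessity part of Theorem \ref{thm:class} now follows from Proposition
\ref{prop:indep}. Sufficiency is given by Proposition \ref{prop:exist}, and
by $\lambda=0$ for point masses. \qed

\section{{\bf Proof of Theorem \ref{thm:unique}}}

In view of Proposition \ref{prop:exist}, it remains to prove that a finite
signed measure $\lambda$ is zero whenever
\begin{equation}\label{null}
\iint\ip{\nabla u(x)}{\nabla v(y)}\,d\lambda(x,y)=0
\end{equation}
for all smooth $u,v$. By bilinearity, $u$ and $v$ may be complex-valued. Let
$\Omega=\R^n\setminus\{0\}$, and let a hat denote the Fourier transform with
kernel $\exp(-i\ip\cdot\cdot)$. Define a distribution on $\Omega\times\Omega$
by
$$
\Lambda(\Psi)=\iint\Big[\int_0^\infty\!\!\int_0^\infty
\widehat\Psi(\alpha x,\beta y)\,d\alpha\,d\beta\Big]\,d\lambda(x,y),
\qquad\Psi=\Psi(t,s)\in C_c^\infty(\Omega\times\Omega).
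$$

\vskip2mm
{\bf Step 1.} \emph{An equation for $\Lambda$.} If
$\vp\in C_c^\infty(\Omega)$ has integral zero, then
$$
u(x)=\int_0^\infty\widehat\vp(\alpha x)\,\frac{d\alpha}\alpha
$$
is smooth on $\Omega$ and homogeneous of degree zero. On the sphere, its
Euclidean and spherical gradients coincide, and
$\partial_ju(x)=-i\int_0^\infty\widehat{t_j\vp}(\alpha x)\,d\alpha$. So by
\eqref{null}, the distribution $S=\ip ts\,\Lambda$ vanishes on
$\vp\otimes\vp'$ whenever both factors have integral zero. Subtracting from
arbitrary factors suitable multiples of a fixed test function with integral
one, we conclude that
\begin{equation}\label{AB}
S=A\otimes1+1\otimes B
\end{equation}
for some distributions $A$ and $B$ on $\Omega$.

\vskip2mm
{\bf Step 2.} \emph{A decay estimate.} For a test function $\Psi$ and
$k\in\R$, put $\Psi_k=\exp(ik\ip ts)\,\Psi$. Let $|k|\ge1$. Integrating first
over $s$, we find that for all $\zeta=(\zeta_1,\zeta_2)\in\R^n\times\R^n$,
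$$
|\widehat{\Psi_k}(\zeta)|\le C\int_{\R^n}(1+|\zeta_2-kt|)^{-n-1}\,dt
=C'|k|^{-n}.
$$
If $|\zeta|\ge C_1|k|$ with $C_1$ large enough, the gradient of the phase
$k\ip ts-\ip t{\zeta_1}-\ip s{\zeta_2}$ has length at least $|\zeta|/2$ on
the support of $\Psi$. Three integrations by parts then give
$|\widehat{\Psi_k}(\zeta)|\le C|\zeta|^{-3}$. Since
$|(\alpha x,\beta y)|^2=\alpha^2+\beta^2$, these bounds yield
\begin{equation}\label{decay}
|\Lambda(\Psi_k)|\le C\,\|\lambda\|_{\rm TV}\,\big(|k|^{2-n}+|k|^{-1}\big)
\longrightarrow0\qquad(|k|\to\infty).
\end{equation}
Here we used that $n\ge3$ and that $\lambda$ is finite. Note also that
\begin{equation}\label{deriv}
\frac d{dk}\,\Lambda(\Psi_k)=i\,S(\Psi_k).
\end{equation}

\vskip2mm
{\bf Step 3.} \emph{$S=0$.} On the support of $\Psi$, both $t$ and $s$ stay
away from the origin. So the functions $\int\Psi_k\,ds$ and $\int\Psi_k\,dt$
decay rapidly in $k$, together with all their derivatives. By
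\eqref{AB}--\eqref{deriv},
\begin{equation}\label{cone}
\int_{-\infty}^\infty(A\otimes1+1\otimes B)(\Psi_k)\,dk=0
\qquad\text{for all }\Psi,
\end{equation}
where the integral converges absolutely.

Suppose first that $A$ and $B$ are smooth functions. By Fourier inversion,
the left-hand side of \eqref{cone} is the integral of
$(A(t)+B(s))\,\Psi(t,s)$ against the positive measure
$2\pi\,\delta(\ip ts)\,dt\,ds$. Hence $A(t)+B(s)=0$ whenever $t\perp s$. As
$n\ge3$, any two vectors in $\Omega$ are orthogonal to a common third one. So
$A$ and $B$ are opposite constants, and $A\otimes1+1\otimes B=0$.

In general, note that for $g\in GL(n,\R)$ the map
$(t,s)\mapsto(gt,(g^*)^{-1}s)$ preserves $\ip ts$ and the Lebesgue measure.
So \eqref{cone} also holds for the pair $(A\circ g,\,B\circ(g^*)^{-1})$.
Average this pair over $g$ with a smooth, compactly supported probability
density. Since the group acts transitively on $\Omega$, the averages
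$\tilde A,\tilde B$ are smooth functions. They satisfy \eqref{cone}, so
$\tilde A\otimes1+1\otimes\tilde B=0$. Letting the density concentrate at the
identity, we get $S=0$.

\vskip2mm
{\bf Step 4.} \emph{$\lambda=0$.} By \eqref{deriv}, $\Lambda(\Psi_k)$ does
not depend on $k$. So $\Lambda(\Psi)=0$ by \eqref{decay}. In particular,
$\lambda$ annihilates all products $W\vp(x)\,W\vp'(y)$, where
$$
W\vp(x)=\int_0^\infty\widehat\vp(\alpha x)\,d\alpha,\qquad
\vp\in C_c^\infty(\Omega).
$$
It suffices to check that the functions $W\vp$ are dense in $C(S^{n-1})$. Let
a complex measure $\nu$ annihilate them, and let $\tilde\nu$ be the image of
$d\alpha\otimes\nu$ under $(\alpha,x)\mapsto\alpha x$. The total variation of
$\tilde\nu$ on the ball of radius $\rho$ is $\rho\,\|\nu\|_{\rm TV}$, so
$\tilde\nu$ is tempered. Its Fourier transform is supported at the origin.
Hence $\tilde\nu$ has a polynomial density. The linear growth of the total
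variation forces this polynomial to vanish. Thus $\nu=0$, and the proof is
complete. \qed

\begin{remark}
For $n=2$, the bound \eqref{decay} gives no decay, and uniqueness does fail.
Gradients at orthogonal points of the circle are orthogonal, so every finite
measure concentrated on $\{\ip xy=0\}$ satisfies \eqref{null}.
\end{remark}

\end{document}
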